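\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\RR}{\mathbb R}
\newcommand{\risk}{\mathcal R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\dth}{\delta_{\mathrm{th}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{An Elementary Proof of Large-Step Convergence\\ for Rank-1 Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moon determined the limiting behavior of gradient descent on rank-1 matrix
factorization from almost every point of an explicit ellipsoid. With
normalized step size $\eta$, the iterates converge to a global minimizer if
$\eta<1$, approach a balanced segment if $1<\eta<2$, and converge to a
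period-$2$ orbit if $1<\eta<\sqrt5-1$. We give a short, self-contained proof
of all three statements. A sum-of-squares identity gives the Lyapunov
property, a hand calculation rules out period four for the limiting cubic map,
and a trapping interval transfers this to the full trajectory.

The proof needs no invariant-manifold theorem, no theorem from one-dimensional
dynamics, and no computer algebra. It also covers the endpoints $\eta=1$ and
$\eta=\sqrt5-1$, and it recovers Moon's companion results on scalar
factorization and isotropic-signal approximation.
\end{abstract}

\section{Introduction}

Given a target matrix $X$ of rank one, rank-1 matrix factorization seeks
vectors $A$ and $B$ that minimize
\begin{equation}\label{eq:problem}
  \risk(A,B)=\tfrac12\|BA^\top-X\|_F^2 .
\end{equation}
It is one of the smallest problems on which gradient descent (GD) with a large
step size $\eta$ behaves differently from gradient flow. The loss need not
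decrease, and once $\eta\|X\|>1$ every minimizer is unstable.

For the scalar problem, \citet{wang2022} proved convergence and balancing at
large steps, and \citet{chen2023} proved convergence to a period-$2$ orbit
slightly above the stability threshold under a positivity assumption.
\citet{liang2025} found the convergence region below the threshold, up to a
null set. \citet{moon2026} recast their Lyapunov function as a family of
nested ellipses and extended the family to~\eqref{eq:problem}. The main
convergence result of that paper, its Theorem~2, describes almost every
trajectory in an explicit ellipsoid on both sides of the threshold.

Moon's proof is long, mostly because of the period-$2$ statement. Period four
is excluded for a limiting cubic map by Singer's theorem, continuation in
$\eta$, and a Sturm computation on a polynomial of degree $72$. Theorems of
Sharkovsky, Coppel and Block then lead to a classification of the internally
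chain transitive sets of that map, which is lifted back to GD.

We keep Moon's ellipsoids and the split into a terminal and a nonterminal
case, and give each step a direct argument. The result,
Theorem~\ref{thm:main}, is Moon's theorem with two endpoint step sizes added.
It rests on four short lemmas, all proved in
Appendices~\ref{app:identity}--\ref{app:null} from calculus and basic measure
theory. Appendix~\ref{app:related} compares the two proofs and records the
origin of each idea.

\section{Preliminaries}

Null sets are taken with respect to Lebesgue measure. The $\omega$-limit set
of a sequence is the set of its limit points. We use the following standard
fact several times.
\begin{itemize}
\item[(F)] A bounded sequence in $\RR^d$ with finitely many limit points
converges if its increments tend to zero.
\end{itemize}
Indeed, the sequence eventually stays in a union of small, separated balls
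around its limit points, and its steps become too short to pass between them.

\subsection{The reduced model}

Rotate coordinates so that $X=\sigma e_1e_1^\top$ with $\sigma>0$. GD only
rescales the components of $A$ and $B$ orthogonal to $e_1$. As in
\citet{moon2026}, we therefore take $A=(a,u)$ and $B=(b,v)$, and work with
$x=(a,b,u,v)\in\RR^4$. Replacing $(x,\eta)$ by $(x/\sqrt\sigma,\eta\sigma)$
reduces to $\sigma=1$, which we assume except in the statements of theorems.
With $\alpha=a^2+u^2$ and $\beta=b^2+v^2$,
\begin{equation}\label{eq:gradient}
  \risk(x)=\tfrac12(\alpha\beta-2ab+1),\qquad
  \nabla\risk(x)=(\beta a-b,\ \alpha b-a,\ \beta u,\ \alpha v).
\end{equation}
The GD map is $F(x)=x-\eta\nabla\risk(x)$, and $x_t=F^t(x_0)$. Throughout,
$0<\eta<2$.

A stationary point with $\alpha\beta\ne0$ has $u=v=0$ and then $ab=1$. One
with $\alpha\beta=0$ has $a=b=0$. The stationary set is thus the union of the
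global minimizers and two axes:
\[
  \cM=\{ab=1,\ u=v=0\},\qquad \cN=\{a=b=0,\ uv=0\}.
\]

\subsection{The certificate and its state}\label{subsec:state}

For $0<\delta<2$ the quadratic form $q_\delta(x)=\|x\|^2-\delta ab$ is positive
definite. Moon's \textbf{certificate} and \textbf{terminal set} are
\[
  I(\delta;x)=\delta q_\delta(x)+\delta^2-4,\qquad
  K=\{(a,a,0,0):a^2\le2\}.
\]
A point $x$ is \textbf{certified} if $I(\eta;x)<0$. Observe that
$I(\delta;x)=-\delta^2\chi_x(2/\delta)$, where
\[
  \chi_x(\lambda)=\lambda^2-\tfrac12\|x\|^2\lambda+ab-1,\qquad
  \chi_x(1)=-\tfrac12\bigl((a-b)^2+u^2+v^2\bigr)\le0 .
\]
So $\chi_x$ has real roots, one at most $1$ and one at least $1$. We call the
larger root $\lambda(x)$ the \textbf{state}; Moon's state is $2/\lambda(x)$.
It is continuous in $x$, and
\begin{equation}\label{eq:sign}
  I(\delta;x)\ \text{ has the sign of }\ \lambda(x)-2/\delta
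  \qquad(0<\delta<2).
\end{equation}
In particular, the certified region is $\{\lambda<2/\eta\}$. The mean of the
roots is $\|x\|^2/4$, so $\|x\|^2\le4\lambda(x)$. Together with the formula
for $\chi_x(1)$, this shows that $\lambda(x)=1$ implies $x\in K$.

\section{Gradient Descent Dynamics via an Explicit State}

\subsection{Rank-1 matrix factorization}

The argument has four steps. The first three hold for every certified
initialization, and a null set is discarded only in the fourth.

\paragraph{Step 1. The state decreases.}
The Lyapunov property comes from one identity, verified in
Appendix~\ref{app:identity}.

\begin{lemma}\label{lem:identity}
For every $x\in\RR^4$ and $0<\delta<2$,
\[
  I(\delta;F(x))=\bigl(1+\eta\delta(\alpha\beta-ab)\bigr)I(\delta;x)
  -\eta\delta^3u^2v^2-\eta\delta(\delta-\eta)\,q_\delta(\nabla\risk(x)).
\]
\end{lemma}

Suppose that $1<\lambda(x)<2/\eta$, and take $\delta=2/\lambda(x)\in(\eta,2)$.
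The first term on the right vanishes, the second is nonpositive, and the third
is negative unless $x$ is stationary. By~\eqref{eq:sign},
\begin{equation}\label{eq:strict}
  \lambda(F(x))<\lambda(x)\qquad
  \text{if }1<\lambda(x)<2/\eta\text{ and }\nabla\risk(x)\ne0 .
\end{equation}
Stationary points are fixed by $F$, and $\{\lambda>1\}$ is dense. By
continuity, $\lambda(F(x))\le\lambda(x)$ on the whole certified region.

\paragraph{Step 2. The nonterminal and terminal cases.}
We now follow the usual argument of \citet{lasalle1976}.

\begin{proposition}\label{prop:dichotomy}
If $x_0$ is certified, then $x_t$ converges to a stationary point or
$\dist(x_t,K)\to0$.
\end{proposition}

\begin{proof}
By Step~1, $\lambda(x_t)$ decreases to some $\lambda_*\in[1,2/\eta)$. The
trajectory is therefore bounded, and each limit point $\bar x$ satisfies
$\lambda(\bar x)=\lambda(F(\bar x))=\lambda_*$. If $\lambda_*=1$, all limit
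points lie in $K$, so $\dist(x_t,K)\to0$.

If $\lambda_*>1$, all limit points are stationary by~\eqref{eq:strict}, so
$x_{t+1}-x_t\to0$. On each of $\cM$ and $\cN$ the product $ab$ is constant,
and hence $\chi_{\bar x}(\lambda_*)=0$ determines $\|\bar x\|$. A sphere about
the origin meets each of these sets in at most four points. Fact~(F) now gives
convergence.
\end{proof}

\paragraph{Step 3. The terminal dynamics.}
Put
\[
  c=1+\eta,\qquad f(z)=cz-z^3,\qquad J=\{z\in\RR:z^2\le4c/3\},
\]
and, for $\eta>1$,
\begin{equation}\label{eq:spm}
  s_\pm(\eta)=\frac{1+\eta\pm\sqrt{(\eta-1)(\eta+3)}}{2\eta}.
\end{equation}
For $1<\eta<\sqrt5-1$ the square root is less than $1$, so
$\frac12<s_-<s_+<2$.

Suppose that $\dist(x_t,K)\to0$, and let $z_t=\sqrt\eta\,a_t$. Then
$x_t-(a_t,a_t,0,0)\to0$ and $\limsup z_t^2\le2\eta<4c/3$. The first coordinate
of the GD update gives
\begin{equation}\label{eq:perturbed}
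  z_{t+1}-f(z_t)\to0,\qquad z_t\in J\ \text{ for all large }t.
\end{equation}
Appendix~\ref{app:cubic} shows that $f$ has no orbit of period four in $J$
when $c\le\sqrt5$, and deduces the following.

\begin{proposition}\label{prop:cubic}
Let $0<\eta\le\sqrt5-1$, and let $(z_t)$ be any sequence
satisfying~\eqref{eq:perturbed}. Either $z_t$ converges to a fixed point of
$f$, or $\eta>1$ and the even and odd subsequences converge to the two points
of one of the sets $\pm\{\sqrt{\eta s_-},\sqrt{\eta s_+}\}$.
\end{proposition}

In the first case $x_t$ converges. Its limit is fixed by $F$ and hence
stationary.

\paragraph{Step 4. Unstable limits.}
We need a familiar avoidance principle, for which Appendix~\ref{app:null}
gives a direct proof. The matrix norm is the operator norm.

\begin{lemma}\label{lem:null}
Let $F:\RR^d\to\RR^d$ be a polynomial map with symmetric Jacobian and
$\det DF\not\equiv0$. The points whose orbit converges to some $x_*$ with
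$\|DF(x_*)\|>1$ form a null set.
\end{lemma}

The GD map qualifies, since $DF=\mathrm{Id}-\eta\nabla^2\risk$ has determinant
$(1-\eta a^2-\eta^2)(1-\eta a^2)$ at $(a,0,0,0)$. The principal submatrix of
$\nabla^2\risk$ in the coordinates $(a,b)$ is
\begin{equation}\label{eq:block}
  \begin{pmatrix}\beta&2ab-1\\2ab-1&\alpha\end{pmatrix}.
\end{equation}
On $\cN$ it has determinant $-1$, so $\nabla^2\risk$ has a negative eigenvalue
and $\|DF\|>1$. On $\cM$ it has the eigenvalue $a^2+b^2\ge2$, so
$\|DF\|\ge2\eta-1$. Thus, outside a null set of initializations, no trajectory
converges to a point of $\cN$, and if $\eta>1$ none converges to any
stationary point.

\begin{theorem}\label{thm:main}
Let $\sigma>0$ and $0<\eta\sigma<2$. For almost every $x_0\in\RR^4$ with
$I(\eta\sigma;x_0/\sqrt\sigma)<0$, the GD trajectory has the following
properties.

(1) If $\eta\sigma\le1$, it converges to a global minimizer.

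(2) If $\eta\sigma>1$, it does not converge to a global minimizer, and
$\dist(x_t,\sqrt\sigma K)\to0$.

(3) If $1<\eta\sigma\le\sqrt5-1$, its $\omega$-limit set is one of the two
period-$2$ orbits
\[
  \pm\bigl\{(\sqrt{\sigma s_-},\sqrt{\sigma s_-},0,0),\
            (\sqrt{\sigma s_+},\sqrt{\sigma s_+},0,0)\bigr\},
  \qquad s_\pm=s_\pm(\eta\sigma),
\]
and the even and odd subsequences converge to the two points of that orbit.
\end{theorem}

\begin{proof}
Rescale to $\sigma=1$ and discard the null set of Step~4. If $\eta\le1$,
Steps~2 and~3 show that $x_t$ converges to a stationary point, which lies in
$\cM$ by Step~4. If $\eta>1$, Step~4 excludes every stationary limit.
Proposition~\ref{prop:dichotomy} then gives~(2). For $\eta\le\sqrt5-1$, only
the second alternative of Proposition~\ref{prop:cubic} remains, and it
gives~(3).
\end{proof}

\subsection{Scalar factorization}

The loss $\frac12(ab-1)^2$ corresponds to the invariant plane $u=v=0$.
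Steps~1--3 have no exceptional set, so they apply on this plane. Step~4 applies
in $\RR^2$, where~\eqref{eq:block} is the entire Hessian and
$\det DF(a,0)=1-\eta a^2-\eta^2$. Hence Theorem~\ref{thm:main} also holds for
almost every certified $(a_0,b_0)\in\RR^2$. This includes Proposition~1 of
\citet{moon2026}.

\subsection{Isotropic-signal rank-1 approximation}

For the target $X=\diag(\sigma\,\mathrm{Id}_d,0)$, take $a,b\in\RR^d$ and
$u,v\in\RR$. In all definitions, read $ab$ as $\langle a,b\rangle$ and
$a^2,b^2$ as $\|a\|^2,\|b\|^2$. Lemma~\ref{lem:identity} acquires one extra
term, which is controlled by completing a square. Appendix~\ref{app:apx} does
this and recovers Theorem~3 of \citet{moon2026}.

\begin{theorem}\label{thm:apx}
Let $0<\eta\sigma<1$ and
$\dth=2\bigl(1-\sqrt{1-(\eta\sigma)^2}\bigr)/(\eta\sigma)$. For almost every
$x_0\in\RR^{2d+2}$ with $I(\dth;x_0/\sqrt\sigma)<0$, the distance from $x_t$
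to the set of global minimizers tends to zero.
\end{theorem}

\section{Conclusion}

Two calculations specific to the model drive the proof: the certificate
identity and the absence of period four. They imply that, for
$\eta\le\sqrt5-1$, every certified trajectory converges to a stationary point
or to a period-$2$ orbit. The stability of that orbit is never used, which is
why the endpoints $\eta=1$ and $\eta=\sqrt5-1$ need no separate treatment. We
have not addressed convergence rates, or Moon's axiomatic framework and its
uniqueness theorem for the scalar certificate.

\appendix

\section{Proof of the certificate identity}\label{app:identity}

\begin{proof}[Proof of Lemma~\ref{lem:identity}]
Write $g=(g_a,g_b,g_u,g_v)=\nabla\risk(x)$, $p=ab$, and
$S=\|x\|^2=\alpha+\beta$. Let $q_\delta(\cdot,\cdot)$ be the symmetric bilinear
form of $q_\delta$. Expanding $q_\delta(x-\eta g)$ gives
\[
  I(\delta;F(x))=I(\delta;x)
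  +\eta\delta\bigl[\delta q_\delta(g)-2q_\delta(x,g)\bigr]
  -\eta\delta(\delta-\eta)q_\delta(g).
\]
From~\eqref{eq:gradient} and $u^2v^2=(\alpha-a^2)(\beta-b^2)$,
\begin{align*}
  \langle x,g\rangle&=2(\alpha\beta-p),&
  \|g\|^2&=S\alpha\beta-2Sp+a^2+b^2,\\
  ag_b+bg_a&=Sp-a^2-b^2,&
  g_ag_b&=u^2v^2-(1-p)(\alpha\beta-p).
\end{align*}
The square bracket therefore equals
\begin{align*}
  \delta\bigl(\|g\|^2+ag_b+bg_a\bigr)-\delta^2g_ag_b-2\langle x,g\rangle
  &=(\alpha\beta-p)\bigl(\delta S+\delta^2(1-p)-4\bigr)-\delta^2u^2v^2\\
  &=(\alpha\beta-p)\,I(\delta;x)-\delta^2u^2v^2.\qedhere
\end{align*}
\end{proof}

\section{The reduced cubic dynamics}\label{app:cubic}

Periods in this appendix are least periods, and $f^2=f\circ f$.

\subsection{Period four requires $c^2>5$}

\begin{lemma}\label{lem:four}
If $f(z)=cz-z^3$ has an orbit of period four in $(0,\infty)$, then $c^2>5$.
\end{lemma}

\begin{proof}
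Index the orbit as $(z_i)$ with $i$ taken modulo $4$. Put
$m_i=(z_i+z_{i+2})/2$ and $n_i=(z_i-z_{i+2})/2$, so that $m_i>|n_i|>0$,
$m_2=m_0$ and $n_2=-n_0$. Expanding $f(m_i\pm n_i)$ gives
\[
  m_{i+1}=m_i(c-m_i^2-3n_i^2),\qquad n_{i+1}=n_i(c-3m_i^2-n_i^2).
\]
The ratios $n_1/n_0$ and $n_2/n_1$ have opposite signs. After shifting the
index we may assume that $\nu=n_1/n_0$ is positive. With $\mu=m_1/m_0$,
\begin{equation}\label{eq:four}
\begin{aligned}
  c-\mu&=m_0^2+3n_0^2,&\qquad c-1/\mu&=m_1^2+3n_1^2,\\
  c-\nu&=3m_0^2+n_0^2,& c+1/\nu&=3m_1^2+n_1^2.
\end{aligned}
\end{equation}
The left column shows that $\mu-\nu=2(m_0^2-n_0^2)>0$.

\emph{The case $\nu\ge1$.} Here $\mu>1$. Since $m_1^2=\mu^2m_0^2$ and
$n_1^2<\mu^2n_0^2$, the two rows of~\eqref{eq:four} give
\[
  c-1/\mu<\mu^2(c-\mu),\qquad c+1/\nu<\mu^2(c-\nu).
\]
The first inequality reads $c\mu(\mu^2-1)>\mu^4-1$, so $c\mu>\mu^2+1$. The
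second gives $c(\mu^2-1)>\mu^2\nu+1/\nu\ge\mu^2+1$. Hence
\[
  c^2(\mu^2+1)^2=(2c\mu)^2+\bigl(c(\mu^2-1)\bigr)^2>5(\mu^2+1)^2 .
\]

\emph{The case $\nu<1$.} Here $n_1^2<n_0^2$, so the second row
of~\eqref{eq:four} forces $m_1>m_0$. The first row then gives
\[
  0<\mu-1/\mu<m_1^2-m_0^2=m_0m_1(\mu-1/\mu),
\]
and thus $m_0m_1>1$. Now substitute~\eqref{eq:four} into
$4=3\mu\cdot(1/\mu)-\nu\cdot(-1/\nu)$:
\begin{align*}
  4&=3(c-m_0^2-3n_0^2)(c-m_1^2-3n_1^2)-(c-3m_0^2-n_0^2)(c-3m_1^2-n_1^2)\\
   &=2c^2-6m_0^2m_1^2-n_0^2\,[8c-6m_1^2-13n_1^2]-n_1^2\,[8c-6m_0^2-13n_0^2].
\end{align*}
Both square brackets are positive, because $c>m_i^2+3n_i^2$ by the first row.
So $2c^2>4+6m_0^2m_1^2>10$.
\end{proof}

\subsection{Orbits with vanishing errors}

The next lemma is a version of the theorem of \citet{coppel1955} that
tolerates errors. It can also be deduced from \citet{block1983}.

\begin{lemma}\label{lem:trap}
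Let $h$ be a continuous map of a compact interval $J$ into its interior, with
no orbit of period two. If $y_t\in J$ and $y_{t+1}-h(y_t)\to0$, then every
limit point of $(y_t)$ is fixed by $h$.
\end{lemma}

\begin{proof}
We start with the classical implication
\begin{equation}\label{eq:noreturn}
  h(y)>y\quad\Longrightarrow\quad h^2(y)>y .
\end{equation}
If it fails at $y$, then $h^2(y)<y$, since equality would give period two. As
$h^2(\min J)>\min J$, there is a largest fixed point $y_*<y$ of $h^2$, and
$h(y_*)=y_*$. Neither $h$ nor $h^2$ has a fixed point in $(y_*,y]$, so
$h^2(w)<w<h(w)$ on that interval. But for $w$ slightly above $y_*$, the point
$h(w)$ also lies in $(y_*,y]$. This gives $h^2(w)>h(w)>w$, a contradiction.

Now let $l$ be a limit point that is not fixed. Reflecting the line if
necessary, assume $h(l)>l$. We claim that
\begin{equation}\label{eq:trap}
  h([l,r])\subset(l,r)\qquad\text{for some }r\in J\text{ with }r>l .
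\end{equation}
If $h>l$ on $[l,\max J]$, take $r=\max J$. Otherwise, let $e$ be the first
point to the right of $l$ with $h(e)=l$, so that $h>l$ on $[l,e)$. No
$y\in[l,e)$ has $h(y)=e$, since then $h(y)>y\ge l=h^2(y)$, contrary
to~\eqref{eq:noreturn}. As $h(e)<e$, it follows that $h<e$ on all of $[l,e]$.
Any $r$ strictly between $\max_{[l,e]}h$ and $e$ satisfies~\eqref{eq:trap}.

Choose $\varepsilon>0$ with $h([l,r])\subset[l+2\varepsilon,r-2\varepsilon]$.
Since $h(l)\in(l,r)$ is also a limit point, the sequence visits $[l,r]$ at a
time from which all errors are smaller than $\varepsilon$. It then stays in
$[l+\varepsilon,r-\varepsilon]$ at all later times, so $l$ is not a limit
point. This is a contradiction.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cubic}}

For $z\in J$ and $c^2\le5$,
\[
  f(z)^2=\frac{4c^3}{27}-\Bigl(\frac{4c}3-z^2\Bigr)\Bigl(z^2-\frac c3\Bigr)^2<c .
\]
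So $f$ maps $J$ into $(-\sqrt c,\sqrt c)\subset\operatorname{int}J$, where it
preserves signs. Every periodic orbit in $J$ therefore has constant sign. As
$f$ is odd, Lemma~\ref{lem:four} shows that $h=f^2$ has no orbit of period two
in $J$.

By~\eqref{eq:perturbed} and uniform continuity, $z_{t+2}-h(z_t)\to0$.
Lemma~\ref{lem:trap} shows that the limit points of $(z_{2t})$ are fixed by
$h$, so $z_{2t+2}-z_{2t}\to0$. These limit points are among the finitely many
roots of
\[
  f^2(z)-z=(f(z)-z)\,(c+1-z^2)\,(z^4-cz^2+1).
\]
By~(F), $z_{2t}$ converges to one such root $z\in J$, and $z_{2t+1}\to f(z)$.
If $f(z)=z$, we have the first alternative.

Otherwise $z^4-cz^2+1=0$, because $z^2\le4c/3<c+1$. This equation says that
$f(z)=1/z$. Thus $z$ and $f(z)$ have the same sign, and their squares are two
distinct roots of $w^2-cw+1$. Hence $c>2$, and those roots are
$\eta s_\pm$ by~\eqref{eq:spm}. \qed

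\section{Exclusion of unstable limits}\label{app:null}

\begin{proof}[Proof of Lemma~\ref{lem:null}]
Fix $x_*$ such that $T=DF(x_*)$ has norm greater than $1$. Choose
$\rho\in(1,\|T\|^2)$ that is not an eigenvalue of $T^2$, and set
$V(\xi)=\|T\xi\|^2-\rho\|\xi\|^2$. Then $V(e)>0$ for some vector $e$. Since $T$
is symmetric,
\[
  V(T\xi)-\rho V(\xi)=\|(T^2-\rho\,\mathrm{Id})\xi\|^2 .
\]
This form is positive definite, and so is $V(T'\xi)-\rho V(\xi)$ for every
matrix $T'$ near $T$. Taking for $T'$ the average of $DF$ along a segment, we
find a closed ball $U$ centered at $x_*$ such that
\[
  V(F(x)-F(x'))\ge\rho\,V(x-x')\qquad(x,x'\in U).
\]
Let $W$ be the closed set of points whose entire forward orbit lies in $U$. For
$x,x'\in W$, the sequence $\rho^tV(x-x')$ is bounded above, so $V(x-x')\le0$.
Each line parallel to $e$ therefore meets $W$ at most once, and $W$ is null by
Fubini's theorem.

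The interiors of countably many such balls $U_i$ cover $\{\|DF\|>1\}$. An orbit
converging to a point of this set eventually enters one of the corresponding
sets $W_i$, so it starts in $\bigcup_{i,t}F^{-t}(W_i)$. Finally, preimages of
null sets under $F$ are null. Indeed, the nonzero polynomial $\det DF$ vanishes
only on a null set, and the complement is covered by countably many open sets
on which $F$ is a diffeomorphism.
\end{proof}

\section{Proof for isotropic-signal approximation}\label{app:apx}

This appendix is not used in Theorem~\ref{thm:main}.

\begin{proof}[Proof of Theorem~\ref{thm:apx}]
Rescale to $\sigma=1$, and put $p=\langle a,b\rangle$, $S=\|x\|^2$ and
$G=\|a\|^2\|b\|^2-p^2\ge0$. The loss is
$\frac12(\alpha\beta-2p+d)\ge\frac12\bigl((p-1)^2+d-1\bigr)$, and its gradient
is as in~\eqref{eq:gradient}. A stationary point with $\alpha\beta\ne0$ has
$u=v=0$, $b=\beta a$ and $p=\alpha\beta=1$, so it is a global minimizer. The
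remaining stationary points form $\cN$. Subsection~\ref{subsec:state} is
unchanged.

\emph{The state decreases.} In Appendix~\ref{app:identity}, the only change is
that $u^2v^2$ becomes $u^2v^2-G$ in the formula for $g_ag_b$. On
$\{I(\delta;x)=0\}$ we therefore have
\[
  I(\delta;F(x))\le\eta\delta\bigl[\delta^2G-(\delta-\eta)q_\delta(g)\bigr].
\]
Let $k=(k_a,k_b,0,0)$ with $k_a=\|b\|^2a-pb$ and $k_b=\|a\|^2b-pa$. Then
$\langle k_a,a\rangle=\langle k_b,b\rangle=G$ and
$\langle k_a,b\rangle=\langle k_b,a\rangle=0$, so
\[
  q_\delta(g,k)=(S+\delta)G,\qquad
  q_\delta(k)=(\|a\|^2+\|b\|^2+\delta p)G\le(S+\delta p)G .
\]
Since $q_\delta(g-k)\ge0$ and $I(\delta;x)=0$, this gives
$q_\delta(g)\ge(S-\delta p+2\delta)G=(4+\delta^2)G/\delta$. Hence
\[
  I(\delta;F(x))\le-\eta\delta\Bigl(\frac{4\delta}{4+\delta^2}-\eta\Bigr)q_\delta(g).
\]
The factor in parentheses is positive for $\dth<\delta<2$. So Step~1 holds with
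$2/\dth$ in place of $2/\eta$.

\emph{The limit points.} As in Step~2, the trajectory is bounded, its limit
points have a common state $\lambda_*$, and they are stationary if
$\lambda_*>1$. If $\lambda_*=1$, then $\dist(x_t,K)\to0$. In that case
$z_t=\sqrt\eta\,\|a_t\|$ satisfies~\eqref{eq:perturbed}, because
$a_{t+1}=(c-z_t^2)a_t+o(1)$ and $\limsup z_t^2\le2\eta<c$. By
Proposition~\ref{prop:cubic}, $\|a_t\|$ tends to $0$ or $1$, and the limit
points are again stationary.

In both cases $x_{t+1}-x_t\to0$, so $\langle a_t,b_t\rangle$ tends to $0$ or
$1$ by~(F). If it tends to $1$, every limit point is a global minimizer, as
required. If it tends to $0$, the limit points lie in the finite set
$\cN\cap\{\lambda=\lambda_*\}$, and $x_t$ converges to a point of $\cN$
by~(F). There the Hessian submatrix in the first coordinates of $a$ and $b$ has
determinant $-1$. Since $\det DF(0)=(1-\eta^2)^d\ne0$, Lemma~\ref{lem:null}
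confines this outcome to a null set.
\end{proof}

\section{Relation to prior work}\label{app:related}

\paragraph{Large-step factorization.}
Theorems~\ref{thm:main} and~\ref{thm:apx} are due to \citet{moon2026}, apart
from the endpoints $\eta\sigma=1$ and $\eta\sigma=\sqrt5-1$ in the former. So
are the certificate, the terminal set, the finiteness argument in Step~2, and
the plan of reducing to the terminal dynamics. On the plane $u=v=0$, the
function $4\lambda$ is the quantity $Q$ of \citet{liang2025}.
Lemma~\ref{lem:identity} rearranges Moon's quotient--remainder identity so that
the sign of the remainder is visible. Expanding about $\eta=\delta$ was
suggested by the observation in Moon's Appendix~J that convexity passes the
boundary-inward property to smaller step sizes. Table~\ref{tab:compare} lists
what each of our lemmas replaces. For a broader class of losses,
\citet{macdonald2026} prove local convergence results with rates, including at
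and slightly above the stability threshold.

\begin{table}[ht]
\centering\small
\caption{The two proofs of the rank-1 theorem. Appendix letters in the middle
column refer to \citet{moon2026}.}\label{tab:compare}
\begin{tabular}{@{}p{0.18\linewidth}p{0.46\linewidth}p{0.28\linewidth}@{}}
\toprule
Task & Original proof & This proof\\
\midrule
Monotone state
& Constrained minimization of a remainder, with a case analysis (E)
& Sum of squares (Lemma~\ref{lem:identity})\\[2pt]
Unstable limits
& Stable-manifold theorem for pseudo-hyperbolic endomorphisms (F)
& Quadratic form and Fubini (Lemma~\ref{lem:null})\\[2pt]
No period four
& Singer's theorem, continuation in $\eta$, degree-$72$ Sturm computation (G)
& Four equations (Lemma~\ref{lem:four})\\[2pt]
Terminal limits
& Theorems of Sharkovsky, Coppel and Block; chain transitive sets classified in
two regimes and lifted (G, H)
& Trapping interval (Lemma~\ref{lem:trap})\\
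\bottomrule
\end{tabular}
\end{table}

\paragraph{The cubic map.}
The family $cz-z^3$ and its period doubling at $c=\sqrt5$ are classical.
\citet{chen2023}, \citet{chenx2023} and \citet{hofmann2026} study it as a GD
map, and \citet{zhang2012} studies its cycles algebraically. For
Lemma~\ref{lem:four}, our contribution is the hand proof and not the threshold.
Lemma~\ref{lem:trap} is known in substance: \citet{block1983} show that if the
periodic points of an interval map form a closed set, then every chain
recurrent point is periodic.

\paragraph{Avoidance of unstable points.}
The covering and preimage argument in Lemma~\ref{lem:null} follows
\citet{lee2016} and \citet{panageas2017}. Versions that allow a singular
Jacobian appear in \citet{cheridito2022} and \citet{moon2026}. The local step
is the standard invariant-cone estimate from stable-manifold theory. It
suffices here because we need only that the nonescaping set is null, and never
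that it is a manifold.

\end{document}
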